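\documentclass[a4paper,onecolumn,notitlepage,nofootinbib,pra,aps,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Note on the Exact Number of Hidden Units for Universality of IQP Circuits:\\ $n-1$ Suffice for All Large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameterized instantaneous quantum polynomial (IQP) circuits become universal generative models once some of their qubits are traced out. Kurkin, Shen, Pielawa, Wang and Dunjko showed that $n+1$ such hidden qubits are enough to generate every distribution on $n$ bits exactly, and asked for the smallest number that works. We determine this number for all sufficiently large $n$: it is $n-1$. The main result is the upper bound, which is out of reach for constructions based on two-outcome distributions. Its proof reduces the problem to packing edges and triangles in a family of graphs that sit at the minimum-degree threshold of Dirac's theorem. An elementary dimension count shows that no further qubit can be removed.
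\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Quantum circuit Born machines built from IQP circuits \cite{SB,BJS}, or IQP-QCBMs, can be trained on a classical computer, although sampling from them is believed to require a quantum one \cite{RAB}. On $n$ qubits the model misses some distributions over $n$-bit strings, and Ref.~\cite{RAB} suggested repairing this with $m$ additional qubits that are traced out.

In Ref.~\cite{KSPWD}, Kurkin \emph{et al.} proved that $m=n+1$ gives exact universality, and left the minimal value of $m$ open. Their follow-up \cite{KSPWD2} shows that one hidden qubit suffices for $n=2$ and poses the question again for $n>2$. Later work has treated weighted mixtures of IQP circuits \cite{LK} and hidden qubits with two-local gates \cite{BKKZ}. To our knowledge, $n+1$ remains the best published bound for the original model.

The construction of Ref.~\cite{KSPWD} writes the target as a uniform mixture of $2^m$ distributions with two outcomes each. The classical alias method \cite{Walker,KP} does this with $m=n$. That is the limit of the approach for $n\geq2$, since such a mixture has $2^m$ continuous parameters and the target has $2^n-1$.

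In this note we prove that $m=n-1$ suffices for every target, provided that $n$ exceeds an absolute constant (Theorem~\ref{thm:main}). This value is optimal. Each term of the mixture must now account for two outcomes on average. An IQP circuit can add two unlikely outcomes $s,t$ to a likely outcome $h$, but some probability then leaks to $h\oplus s\oplus t$, where the target may have no room for it. The work lies in grouping the outcomes so that all leaks fit and all terms have the same weight.

Section~\ref{s:prelims} fixes the model and the notation. Section~\ref{s:results} contains the construction and the matching lower bound, and Section~\ref{s:discussion} discusses what remains open.

\section{Preliminaries}\label{s:prelims}

\begin{definition}[Parameterized IQP circuit with hidden units \cite{RAB,KSPWD}]
Such a circuit, with $m$ hidden and $n$ visible qubits, prepares $H^{\otimes(m+n)}DH^{\otimes(m+n)}|0\rangle^{\otimes(m+n)}$, where $D$ is an arbitrary diagonal unitary. Its output is the distribution obtained by tracing out the first $m$ qubits and measuring the others in the computational basis.
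\end{definition}

We write $G=\mathbb{F}_2^n$, $N=2^n$ and $M=2^{n-1}$. Elements of $G$ are called \emph{points}, and affine subspaces are called \emph{flats}. The characters of $G$ are $\chi_s(y)=(-1)^{s\cdot y}$. A function $f\colon G\to\mathbb{C}$ has Fourier coefficients $\hat f(s)=\E_y f(y)\chi_s(y)$, and its \emph{spectrum} is the support of $\hat f$. The \emph{mass} $\|x\|_1$ of a nonnegative vector $x$ is the sum of its entries.

\begin{definition}[Branches and atoms]
A \emph{branch} is a probability vector $|\hat f|^2$, where $|f(y)|=1$ for all $y\in G$. An \emph{atom} is a branch $\hat B^2$ with $B\colon G\to\{\pm1\}$.
\end{definition}

Write $D=\sum_{k,y}f_k(y)|k,y\rangle\langle k,y|$. By Lemma~2 of Ref.~\cite{KSPWD}, the visible register before the last Hadamard layer is the uniform mixture of the $2^m$ states $N^{-1/2}\sum_y f_k(y)|y\rangle$. The output is therefore
\begin{equation}\label{eq:mixture}
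p=\frac{1}{2^m}\sum_{k\in\{0,1\}^m}|\hat f_k|^2 .
\end{equation}
So $p$ can be generated with $m$ hidden qubits if and only if $2^mp$ is a sum of $2^m$ branches.

Point masses are atoms, by taking $B=\chi_s$. So is the uniform distribution on a flat $F=s+\mathrm{span}(v_1,v_1',\dots,v_k,v_k')$ of even dimension $2k$. It comes from the standard bent function \cite{Rothaus}
\begin{equation}\label{eq:bent}
B_F=\chi_s\prod_{i=1}^k\frac{1+\chi_{v_i}+\chi_{v_i'}-\chi_{v_i+v_i'}}{2}.
\end{equation}

\begin{definition}[Cost]
For a nonnegative vector $w\in\mathbb{R}^G$, $\cost(w)$ is the least value of $r+a$ such that $w$ is the sum of $r$ branches and a nonnegative linear combination of $a$ atoms.
\end{definition}

In this definition every branch has coefficient one, whereas atoms may have any nonnegative coefficient. The cost is subadditive, and it is at most the number of nonzero entries.

\section{Results}\label{s:results}

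\subsection{Reduction to a cost bound}

All our branches come from one identity. Put $\varphi(\tau)=\sqrt{1-\tau^2}$. For $g\colon G\to[-1,1]$ and $B\colon G\to\{\pm1\}$, let $u=B\varphi(g)$. The function $u+ig$ has modulus one. Real functions on $G$ have real Fourier coefficients, so
\begin{equation}\label{eq:basic}
\hat u^2+\hat g^2\quad\text{is a branch.}
\end{equation}
Taking $g=\sqrt{\alpha}\,B'$ with $B'\colon G\to\{\pm1\}$ shows that every convex combination of two atoms is a branch. We can therefore run the alias method \cite{Walker,KP} with atoms in place of outcomes.

\begin{lemma}\label{lem:alias}
If the mass of $w$ is an integer $R$ and $\cost(w)\leq R+1$, then $w$ is a sum of $R$ branches.
\end{lemma}

\begin{proof}
After removing the branches of an optimal representation, we may assume that $w$ is a positive combination of $a\leq R+1$ atoms. We use induction on $R$, the case $R=0$ being trivial. If $a\leq R$, some coefficient is at least one, and we subtract one copy of that atom. If $a=R+1$, the smallest coefficient $\alpha$ is less than one, and the largest of the others is at least $(R-\alpha)/R\geq1-\alpha$. We subtract the combination of these two atoms with weights $\alpha$ and $1-\alpha$. In both cases we have subtracted a branch, and the remainder has mass $R-1$ and uses at most $R$ atoms.
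\end{proof}

Since $\cost(Np)\leq N$, this already gives universality with $m=n$. To reach $m=n-1$ we must prove that $\cost(Mp)\leq M+1$, which is about half the trivial bound.

\subsection{Exact universality}

We fix the constants
\begin{equation}
\delta=2^{-40},\qquad L=2/\delta,\qquad \eta=\delta/12,\qquad \beta=100\,\delta,\qquad \varepsilon=10^{-3}.
\end{equation}
Throughout this subsection $n$ is larger than a suitable absolute constant. In particular, $\delta N$ is a large integer.

\subsubsection{Branches on parallel flats}

We first show that entries bounded away from zero cost almost nothing.

\begin{lemma}\label{lem:flat}
Let $F$ be a flat of even dimension. Let $x\geq0$ be supported on a translate of $F$, with $\sum_s\sqrt{x_s}\leq1$. Then there is a vector $\nu\geq0$ supported on $F$, with entries at most $(|F|^{-1/2}+\|x\|_1)^2$, such that $x+\nu$ is a branch.
\end{lemma}

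\begin{proof}
Apply Eq.~\eqref{eq:basic} with $g=\sum_s\sqrt{x_s}\,\chi_s$ and $B=B_F$, and set $\nu=\hat u^2$. Let $V$ be the linear subspace parallel to $F$. The spectrum of $g^2$ lies in $V$, which means that $g^2$ is constant on the cosets of $V^\perp$. The same is then true of $\varphi(g)$, so the spectrum of $u=B_F\varphi(g)$ lies in $F$. For $s\in F$ we have $|\hat B_F(s)|=|F|^{-1/2}$ and
\[
|\hat u(s)-\hat B_F(s)|\leq\E\,|1-\varphi(g)|\leq\E\,g^2=\|x\|_1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:heavy}
If $z\geq0$ has mass at most $N$ and all its nonzero entries are at least $\eta/2$, then $\cost(z)\leq\delta N$.
\end{lemma}

\begin{proof}
We use the cube lemma of Szemer\'edi \cite{Sz} in the following form: for fixed $\theta>0$ and $k$, and large $n$, every $S\subseteq G$ with $|S|\geq\theta N$ contains a $k$-dimensional flat. To see this, suppose that $S$ is invariant under a subspace $V$ of bounded dimension, initially $V=\{0\}$. By averaging, some $v\notin V$ has $|S\cap(S+v)|\geq|S|(|S|-|V|)/N\geq\theta^2N/2$. This intersection is invariant under $V$ and $v$, and we repeat the step $k$ times.

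Let $I=8/\delta$, and fix a power of four $Q\geq8I/\eta$. At most $\delta N/4$ entries of $z$ exceed $4/\delta$. Split the remaining points of the support into $C=4Q^2/\delta$ classes, so that entries within a class differ by at most $Q^{-2}$. From each class remove disjoint flats of size $IQ$ until fewer than $\delta N/(4C)$ points are left. At most $\delta N/2$ points of the support lie in no removed flat, and we represent them by point masses.

Split a removed flat into parallel flats $F_0,\dots,F_{I-1}$ of size $Q$. For $i\geq1$, the restriction of $z$ to $F_i$ is a multiple of the uniform distribution on $F_i$ plus a vector $x^{(i)}$ with entries in $[0,Q^{-2}]$. Lemma~\ref{lem:flat} gives a branch $x^{(i)}+\nu^{(i)}$, where $\nu^{(i)}$ is supported on $F_0$ and has entries at most $(Q^{-1/2}+Q^{-1})^2\leq4/Q$. Since $4I/Q\leq\eta/2$, subtracting all these branches leaves a nonnegative vector on $F_0$. We represent it by $Q$ point masses. The restriction of $z$ to the removed flat thus costs at most $2I+Q\leq(\delta/4)IQ$. Summing over the flats gives $\cost(z)\leq3\delta N/4$.
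\end{proof}

\subsubsection{Packings}

Now fix a target $p$ and put $w=Mp$. List the points in order of nonincreasing $w$, breaking ties arbitrarily. The words \emph{before}, \emph{after} and \emph{last} refer to this list. A point $s$ is \emph{light} if $w(s)\leq\eta$, and \emph{heavy} otherwise. Let $K$ be the number of heavy points, and let $\Lambda$ be the set of the $N-K$ light points.

A branch that serves a few light points has to take almost a unit of mass from elsewhere. To keep track of this supply, we let each heavy point $h$ own $\lfloor w(h)-\eta\rfloor$ \emph{tokens}. Its \emph{remainder} is $r(h)=w(h)-\lfloor w(h)-\eta\rfloor\in[\eta,1+\eta)$. The total number $J$ of tokens satisfies
\begin{equation}\label{eq:tokens}
J\;\geq\;M-\eta(N-K)-\sum_{h\text{ heavy}}r(h)\;\geq\;M-K-\eta N .
\end{equation}

For each heavy $h$ we define a graph $\Gamma_h$ on $\Lambda$. Two distinct light points $s,t$ determine the \emph{color} $c=h+s+t$, which differs from $h$, $s$ and $t$. They are adjacent in $\Gamma_h$ if $c$ is not the last of the three points $s,t,c$. The color is the point that will receive the leak, and adjacency ensures that
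\begin{equation}\label{eq:room}
w(c)\geq\min\{w(s),w(t)\}.
\end{equation}

\begin{definition}[Packing]
A \emph{packing} is a family of disjoint subsets of $\Lambda$, called \emph{blocks}, such that:
\begin{enumerate}
\item[(i)] each block has two or three points, and is called a \emph{pair} or a \emph{triangle} accordingly;
\item[(ii)] each block is assigned its own token, and is a clique of $\Gamma_h$, where $h$ owns that token;
\item[(iii)] each color occurs on at most $L$ edges of these cliques in total.
\end{enumerate}
Points in blocks are \emph{covered}. The \emph{gain} of the packing is the sum of $|T|-1$ over its blocks $T$.
\end{definition}

\begin{lemma}\label{lem:realize}
Given a packing, we can subtract from $w$ one branch per block so that the resulting vector $w'$ is nonnegative, vanishes at all covered points, and satisfies $w'(h)\geq r(h)-\eta/2$ for all heavy $h$. In particular, a packing of gain $\gamma$ gives $\cost(w)\leq N-\gamma$.
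\end{lemma}

\begin{proof}
Take a variable $x_s\in[0,w(s)]$ for each covered point $s$. For a block $T$ whose token is owned by $h$, form the branch \eqref{eq:basic} with $g=\sum_{s\in T}\sqrt{x_s}\,\chi_s$ and $B=\chi_h$. Note that $|g|\leq3\sqrt\eta\leq1/2$.

As $|T|\leq3$, the set $V=\{s+t:s,t\in T\}$ is a subspace. It contains the spectrum of $g^2$, and hence that of $\varphi(g)$. So the branch consists of the masses $x_s$ at the points $s\in T$, a mass at most one at $h$, and a \emph{leak} $\hat u(c)^2$ at the color $c$ of each edge of $T$.

Let $c=h+s+t$ be such a color. The points of $T$ are affinely independent. Multiplying the signs $(\chi_v(y))_{v\in T}$ by a common independent random sign therefore gives independent uniform signs $(\sigma_v)_{v\in T}$. Since $\varphi$ is even,
\[
\hat u(c)=\E\big[\varphi(g)\chi_s\chi_t\big]=\E\Big[\varphi\Big(\sum_{v\in T}\sqrt{x_v}\,\sigma_v\Big)\sigma_s\sigma_t\Big].
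\]
The average over $\sigma_s,\sigma_t$ is a quarter of a mixed second difference of $\varphi$, with steps $2\sqrt{x_s}$ and $2\sqrt{x_t}$. We have $|\varphi''|\leq(4/3)^{3/2}<\sqrt3$ on $[-1/2,1/2]$. Together with Eq.~\eqref{eq:room}, this gives
\[
\hat u(c)^2\leq3x_sx_t\leq3\eta\min\{\eta,w(c)\}.
\]
By (iii) and $3L\eta=1/2$, the total leak $\ell_c(x)$ of all blocks at any point $c$ satisfies
\begin{equation}\label{eq:leak}
0\leq\ell_c(x)\leq\tfrac12\min\{\eta,w(c)\}.
\end{equation}

It follows that the continuous map $(x_s)_s\mapsto(w(s)-\ell_s(x))_s$ sends the box $\prod_s[0,w(s)]$ into itself. By Brouwer's theorem it has a fixed point, and we use the corresponding branches. Together they put mass $x_s+\ell_s(x)=w(s)$ at each covered point $s$. By Eq.~\eqref{eq:leak}, they put at most $w(c)/2$ at an uncovered light point $c$, and at most $w(h)-r(h)+\eta/2$ at a heavy point $h$. This proves the claims about $w'$. Finally, $\cost(w)$ is at most the number of blocks plus the number of uncovered points, which is $N-\gamma$.
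\end{proof}

\subsubsection{Finding large packings}

By Lemma~\ref{lem:realize}, a packing of gain $M-1$ is enough. The key observation is that, whatever the target, the graphs $\Gamma_h$ have just the minimum degree that forces a nearly perfect matching.

\begin{lemma}\label{lem:degree}
In $\Gamma_h$, every $s\in\Lambda$ has at least $(|\Lambda|-1)/2$ neighbors. Moreover, the number of its non-neighbors in $\Lambda\setminus\{s\}$ is at most the number of points after $s$.
\end{lemma}

\begin{proof}
If $t\neq s$ is a non-neighbor, then $t'=h+s+t$ comes after both $s$ and $t$. So $t'$ is light, and it is adjacent to $s$ because the color of $\{s,t'\}$ is $t$. Thus $t\mapsto t'$ maps the non-neighbors injectively to neighbors that come after $s$.
\end{proof}

Matchings that take their edges from different graphs of large minimum degree were studied by Joos and Kim \cite{JK}, and restrictions on colors in such graphs by Coulson and Perarnau \cite{CP}. We borrow the switching argument behind Dirac's theorem \cite{Dirac}, and the division into a robust and an extremal case that is usual in this area \cite{CP,CS}. A matching alone does not give enough gain, because heavy points cannot be covered and tokens may run short. Triangles will make up the difference.

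A color is \emph{crowded} in a packing if it occurs on more than $L-3$ edges. A packing has at most $N$ edges, so at most $\delta N$ colors are crowded. Adding up to three edges of uncrowded colors preserves (iii). Note also that each color occurs at most once among the edges of $\Gamma_h$ at a given point.

We call a heavy point $h$ \emph{good} if, for all $S_1,S_2\subseteq\Lambda$ of size at least $M-\beta N$, more than $\beta N^2$ elements of $S_1\times S_2$ are adjacent in $\Gamma_h$. Otherwise $h$ is \emph{bad}. A token is good or bad according to its owner.

\begin{lemma}\label{lem:switch}
Suppose that a packing with $b$ triangles and $j$ pairs leaves at least two light points uncovered. Put $d=(|\Lambda|-1)/2-3b-\delta N$, and assume one of the following:
\begin{enumerate}
\item[(a)] $j<d$, and two unused tokens are given;
\item[(b)] $d\geq M-\beta N$, and three unused tokens are given, of which the third is good.
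\end{enumerate}
Then there is a packing with $b$ triangles and $j+1$ pairs that uses only the old tokens and the given ones.
\end{lemma}

\begin{proof}
Let $a_1,a_2$ be distinct uncovered light points, and let $h_1,h_2$ own the first two given tokens. Let $X_i$ be the set of neighbors of $a_i$ in $\Gamma_{h_i}$ that lie in no triangle and are joined to $a_i$ in an uncrowded color. By Lemma~\ref{lem:degree}, $|X_i|\geq d$. If some $X_i$ contains an uncovered point, we pair it with $a_i$. Otherwise every point of $X_i$ lies in a pair. Let $S_i$ be the set of their partners, so that $|S_i|\geq d$.

In case (a), $S_1$ and $X_2$ each contain more than half of the $2j$ paired points, so they meet. Hence some pair $\{s_1,s_2\}$ has $s_1\in X_1$ and $s_2\in X_2$. We replace it by $\{a_1,s_1\}$ and $\{a_2,s_2\}$.

In case (b), let $h$ own the third token. More than $\beta N^2$ elements $(t_1,t_2)$ of $S_1\times S_2$ are adjacent in $\Gamma_h$. At most $\delta N^2$ of them have a crowded color, and at most $N$ form a pair of the packing. Choose one of the others. Then $t_1,t_2$ lie in different pairs $\{s_1,t_1\}$ and $\{s_2,t_2\}$, with $s_i\in X_i$. We replace these by $\{a_1,s_1\}$, $\{a_2,s_2\}$ and $\{t_1,t_2\}$, using the three given tokens in this order.
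\end{proof}

\begin{lemma}\label{lem:good}
If $K\leq20\delta N$ and at least $\beta N$ tokens are good, there is a packing of gain $M$.
\end{lemma}

\begin{proof}
Put $b=22\delta N$. By Eq.~\eqref{eq:tokens}, $J\geq M-21\delta N\geq M-b+2$. Choose a sequence of $M-b+2$ distinct tokens in which the final $\beta N$ are good.

We use the first $b$ tokens for triangles, one at a time, working in the graph of the current token's owner. Take an uncovered point $t$ among the last $N/16$ points, and an uncovered neighbor $s$ joined to it in an uncrowded color. By Lemma~\ref{lem:degree} this is possible, and $s$ has more than $N/3$ neighbors. At most $N/16$ of them are equal or non-adjacent to $t$. At most $3b$ are covered, and at most $2\delta N$ form a crowded color with $s$ or $t$. Any other neighbor completes a triangle.

Next we show, for $j=0,\dots,M-2b$, that some packing with $b$ triangles and $j$ pairs uses only tokens among the first $b+j+2$. Suppose this holds for some $j<M-2b$. Then two of these tokens are unused, and $N-K-3b-2j\geq b-K+2\geq2$ light points are uncovered. In Lemma~\ref{lem:switch} we have $d\geq M-78\delta N$. If $j<d$, we apply case (a). Otherwise $M-78\delta N<b+j+3\leq M-b+2$, so token number $b+j+3$ exists and is good, and we apply case (b). The final gain is $2b+(M-2b)=M$.
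\end{proof}

Let $U$ be the set of the first $M$ points. A single bad point forces $U$ to be almost a hyperplane. The last step of the following proof is the Fourier analysis of the linearity test \cite{BLR,BCHKS}.

\begin{lemma}\label{lem:structure}
If $h$ is bad, there is an affine hyperplane $A$ with $h\notin A$ and $|U\setminus A|=|A\setminus U|\leq\varepsilon N$.
\end{lemma}

\begin{proof}
Let $S_1,S_2$ witness that $h$ is bad, and put $\lambda=2^{-14}$, so that $2\beta\leq\lambda^2$. By Lemma~\ref{lem:degree}, a light point outside the first $M+\lambda N$ points is adjacent to all but at most $M-\lambda N$ light points. It therefore has at least $(\lambda-\beta)N\geq\lambda N/2$ neighbors in $S_2$. Hence $S_1$ contains at most $2\beta N/\lambda\leq\lambda N$ such points. It follows that $|S_1\setminus U|\leq2\lambda N$ and $|U\setminus S_1|\leq3\lambda N$. In the same way, $|U\setminus S_2|\leq3\lambda N$.

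Let $Z$ count the triples $(s,t,c)\in U^3$ with $s+t+c=h$. At most $3N$ of them have a repeated entry. By symmetry, $c$ is not last in exactly two thirds of the rest. At most $3\lambda N^2$ triples have $s\notin S_1$ or $t\notin S_2$. Counting the adjacent elements of $S_1\times S_2$, we get $\frac23(Z-3N)-3\lambda N^2\leq\beta N^2$, and so $Z\leq5\lambda N^2$.

Put $a_\xi=\widehat{1_U}(\xi)\chi_\xi(h)$. Then $a_0=1/2$ and $\sum_{\xi\neq0}a_\xi^2=1/4$, whence
\[
5\lambda\geq\frac{Z}{N^2}=\sum_\xi a_\xi^3\geq\frac18+\frac14\min_{\xi\neq0}a_\xi .
\]
Choose $\xi\neq0$ with $a_\xi\leq20\lambda-1/2$, and let $A=\{s:\chi_\xi(s+h)=-1\}$. Since $a_\xi=2|U\setminus A|/N-1/2$, we have $|U\setminus A|\leq10\lambda N\leq\varepsilon N$. Finally, $|A\setminus U|=|U\setminus A|$ because $|A|=|U|$.
\end{proof}

\begin{lemma}\label{lem:bad}
If $K\leq20\delta N$ and fewer than $\beta N$ tokens are good, there is a packing of gain $M-1$.
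\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:tokens} there are at least $M-\varepsilon N$ bad tokens, and we use only these. Distinct affine hyperplanes have a symmetric difference of size at least $N/2$, so Lemma~\ref{lem:structure} gives the same $A$ for all bad points. All bad points thus lie in the parallel hyperplane $W=G\setminus A$. Let $h_0$ be a bad point that owns the most tokens. All heavy points, including $h_0$, lie in $U$.

We \emph{serve} each point of $W\setminus\{h_0\}$ exactly once, by adding blocks in three steps. A pair serves one point and a triangle serves two, so the gain will be $M-1$. We will use $N/64$ triangles, and hence $M-1-N/64$ blocks in all. An unused token is therefore always available. Each block will contain one point of $A$, except for at most $K$ blocks that contain two. So at all times
\begin{equation}\label{eq:hosts}
A\text{ contains at least }N/64-2K>3\varepsilon N\text{ uncovered light points.}
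\end{equation}

\emph{Step 1: the points $t\in(W\cap U)\setminus\{h_0\}$.} There are at most $\varepsilon N$ of them. Since $t$ owns at most half of the bad tokens, we can take an unused token with owner $h\neq t$. The hyperplane $A$ splits into $N/4$ sets $\{s,s'\}$ with $s+s'=h+t$. At most $K+2\varepsilon N+\delta N$ of them contain a heavy point, a covered point or a crowded color. Choose one of the others, with $s'$ before $s$.

If $t$ is light, we serve it by the pair $\{s,t\}$. Its color $s'$ is uncrowded and comes before $s$. If $t$ is heavy, we serve it by the pair $\{s,s'\}$, whose color $t$ comes before both. This color is new, because all earlier colors lie in $A$ or are previously served heavy points.

\emph{Step 2: the $N/64$ triangles.} Take an uncovered $t\in W\setminus U$ and an unused token, with owner $h$. The hyperplane $W$ splits into $N/4$ sets $\{c,t'\}$ with $c+t'=h+t$. At most $\varepsilon N+N/32+\delta N$ of them contain a point of $U$, a covered point or a crowded color. Choose one of the others, with $c$ before $t'$. It is not $\{h,t\}$, since $h\in U$. So $t'\neq t$, and $\{t,t'\}$ is an edge of $\Gamma_h$ with the uncrowded color $c$.

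For $s\in A$, the colors $h+s+t$ and $h+s+t'$ lie in $A$. For all but at most $2(\varepsilon+\delta)N$ choices of $s$, both are uncrowded and lie in $U$, and so come before $t$ and $t'$. By Eq.~\eqref{eq:hosts}, some such $s$ is light and uncovered. We serve $t$ and $t'$ by the triangle $\{s,t,t'\}$.

\emph{Step 3: the remaining points $t\in W\setminus U$.} Take an unused token, with owner $h$. As in Step~2, there is an uncovered light $s\in A$ for which $h+s+t$ is uncrowded and lies in $U$. We serve $t$ by the pair $\{s,t\}$.
\end{proof}

It remains to treat targets with many heavy points. Here Lemma~\ref{lem:heavy} provides part of the saving, so a smaller packing is enough.

\begin{lemma}\label{lem:many}
If $K>20\delta N$, then $\cost(w)\leq M$.
\end{lemma}

\begin{proof}
Put $e=M-K+\delta N$. If $e\leq0$, we apply Lemma~\ref{lem:heavy} to the heavy entries and obtain $\cost(w)\leq N-K+\delta N\leq M$.

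Let $e>0$. We will subtract $e$ branches so that the result is nonnegative, vanishes at $2e$ light points, and is at least $\eta/2$ at every heavy point. Lemma~\ref{lem:heavy} then gives
\[
\cost(w)\leq e+(N-K-2e)+\delta N=M .
\]
At every stage at least $N-K-2e=K-2\delta N>\delta N$ light points are still untreated.

Put $j=\min\{e,\max\{J-1,0\}\}$. With $b=0$, the number $d$ in Lemma~\ref{lem:switch} is $M-(K+1)/2-\delta N\geq e$. Starting from the empty packing and applying case (a) repeatedly, we obtain a packing of $j$ pairs. We subtract the $j$ branches of Lemma~\ref{lem:realize}. If $j=e$, we are done.

Otherwise $J\leq e$, and Eq.~\eqref{eq:tokens} gives
\[
e-j\leq e-J+1\leq2\delta N,\qquad\sum_{h\text{ heavy}}r(h)\geq M-\eta N-e\geq0.9K .
\]
If $K'$ heavy points have $r(h)\geq1/2$, this sum is at most $K/2+0.6K'$. Hence $K'\geq2K/3>13\delta N$. Each of the $e-j$ missing branches will draw on four of these $K'$ points, and no point will be drawn on twice.

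Let $Y$ be the set of these points not yet drawn on, and let $X$ be the set of untreated light points. Both always have size at least $\delta N$. By the Cauchy--Schwarz inequality, at least $|X|^2|Y|^2/N\geq\delta^4N^3>3N^2$ quadruples $(s,t,h,h')\in X^2\times Y^2$ satisfy $s+h=t+h'$. At most $N^2$ of them have $s=t$. So for some distinct $s,t\in X$, two different two-point subsets of $Y$ have sum $s+t$. Their union is a two-dimensional flat $F\subseteq Y$, and $\{s,t\}$ lies in a translate of $F$.

Apply Lemma~\ref{lem:flat} to the restriction $x$ of the current vector to $\{s,t\}$, and subtract the branch $x+\nu$. The entries at $s$ and $t$ become zero. The entries on $F$ were at least $1/2-\eta/2$ and drop by at most $(1/2+2\eta)^2\leq1/3$, so they stay above $\eta/2$. Doing this $e-j$ times completes the proof.
\end{proof}

The three cases together give the main result.

\begin{theorem}[Exact universality with $n-1$ hidden qubits]\label{thm:main}
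There is an absolute constant $n_0$ such that, for all $n\geq n_0$, every probability distribution over $\{0,1\}^n$ is exactly the output of an IQP circuit with $n$ visible and $n-1$ hidden qubits.
\end{theorem}

\begin{proof}
Let $p$ be the target and $w=Mp$. If $K>20\delta N$, Lemma~\ref{lem:many} gives $\cost(w)\leq M$. Otherwise Lemma~\ref{lem:good} or Lemma~\ref{lem:bad} gives a packing of gain at least $M-1$, and then $\cost(w)\leq M+1$ by Lemma~\ref{lem:realize}. None of the lower bounds imposed on $n$ depends on $p$. By Lemma~\ref{lem:alias}, $w$ is a sum of $M=2^{n-1}$ branches, and Eq.~\eqref{eq:mixture} provides the circuit.
\end{proof}

\subsection{Remark on optimality}

The count in Lemma~\ref{lem:bad} has nothing to spare. The targets it treats include those supported on a hyperplane and one dominant point outside it, and a short argument shows that these need all $M$ branches.

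\begin{lemma}\label{lem:lower}
For every $n$ and every integer $1\leq R<2^{n-1}$, some distribution over $\{0,1\}^n$ is not a uniform mixture of $R$ branches.
\end{lemma}

\begin{proof}
Let $A$ be the set of points whose first bit is one, and let $e_1=(1,0,\dots,0)$. Suppose that $p$ is supported on $\{0\}\cup A$, has $p(0)>1-1/R$, and is a uniform mixture of $R$ branches. Each of these branches $|\hat f|^2$ is supported on $\{0\}\cup A$ and is nonzero at $0$. After a change of global phase, $f=a+g$ with a constant $a>0$ and $g(y+e_1)=-g(y)$. Then $|a+g|=|a-g|=1$ everywhere, which forces $g=i\sqrt{1-a^2}\,B$ for some $B\colon G\to\{\pm1\}$.

The restriction of $p$ to $A$ therefore lies in the span of $R$ restricted atoms. There are finitely many atoms, and $R<|A|$, so these spans form a finite family of proper subspaces of $\mathbb{R}^A$. They cannot cover the open set of positive vectors of mass less than $1/R$.
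\end{proof}

\begin{corollary}
Let $n\geq n_0$. Every distribution over $\{0,1\}^n$ is a uniform mixture of $R$ branches if and only if $R\geq2^{n-1}$. In particular, IQP circuits with $m$ hidden qubits are exactly universal if and only if $m\geq n-1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:lower} covers $R<M$, and Theorem~\ref{thm:main} covers $R=M$. In a nonnegative vector of mass $R>M$, the two largest entries sum to more than one. We can thus subtract a branch supported on these two points and use induction on $R$.
\end{proof}

The set of outputs with $m$ hidden qubits is compact. The same threshold therefore applies if one fixes $m$ and asks only for approximation to arbitrary precision, or only for targets of full support.

\section{Discussion}\label{s:discussion}

We have answered the question of Refs.~\cite{KSPWD,KSPWD2} for all sufficiently large $n$. The smallest universal IQP-QCBM on $n$ bits has $n-1$ hidden qubits, and so $2n-1$ qubits in total. This is one hidden qubit fewer than is needed to purify a full-rank state of the visible register.

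The constant $n_0$ is effective but extremely large, mainly because Lemma~\ref{lem:heavy} needs large flats inside sets of small density. We have not tried to optimize it. The value $n-1$ is also correct for $n=1$, where every distribution is a branch, and for $n=2$ \cite{KSPWD2}. For $3\leq n<n_0$, Lemmas~\ref{lem:alias} and~\ref{lem:lower} leave a gap of one qubit. We conjecture that $n-1$ is the answer there as well, but we have not proved it.

Like the construction of Ref.~\cite{KSPWD}, ours uses an unrestricted diagonal layer with exponentially many parameters. It locates the point at which more hidden qubits stop adding expressivity, and it makes no claim about efficient training.

\begin{thebibliography}{99}

\bibitem{SB} D. Shepherd and M. J. Bremner, Temporally unstructured quantum computation, Proc. R. Soc. A \textbf{465}, 1413 (2009).

\bibitem{BJS} M. J. Bremner, R. Jozsa, and D. J. Shepherd, Classical simulation of commuting quantum computations implies collapse of the polynomial hierarchy, Proc. R. Soc. A \textbf{467}, 459 (2011).

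\bibitem{RAB} E. Recio-Armengol, S. Ahmed, and J. Bowles, Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits, arXiv:2503.02934 (2025).

\bibitem{KSPWD} A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, Note on the universality of parameterized IQP circuits with hidden units for generating probability distributions, arXiv:2504.05997 (2025).

\bibitem{KSPWD2} A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, Universality and kernel-adaptive training for classically trained, quantum-deployed generative models, arXiv:2510.08476 (2025).

\bibitem{LK} Y. Lee and H. Kim, Trainability and mode separation of mixed IQP-QCBMs, arXiv:2607.27883 (2026).

\bibitem{BKKZ} B. Bak\'o, Z. Kolarovszki, Z. Kallus, and Z. Zimbor\'as, The power of fractional IQP circuits, arXiv:2612.25409 (2026).

\bibitem{Walker} A. J. Walker, An efficient method for generating discrete random variables with general distributions, ACM Trans. Math. Softw. \textbf{3}, 253 (1977).

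\bibitem{KP} R. A. Kronmal and A. V. Peterson, On the alias method for generating random variables from a discrete distribution, Am. Stat. \textbf{33}, 214 (1979).

\bibitem{Rothaus} O. S. Rothaus, On ``bent'' functions, J. Combin. Theory Ser. A \textbf{20}, 300 (1976).

\bibitem{Sz} E. Szemer\'edi, On sets of integers containing no four elements in arithmetic progression, Acta Math. Acad. Sci. Hungar. \textbf{20}, 89 (1969).

\bibitem{JK} F. Joos and J. Kim, On a rainbow version of Dirac's theorem, arXiv:1910.01281 (2019).

\bibitem{CP} M. Coulson and G. Perarnau, A rainbow Dirac's theorem, arXiv:1809.06392 (2018).

\bibitem{Dirac} G. A. Dirac, Some theorems on abstract graphs, Proc. London Math. Soc. (3) \textbf{2}, 69 (1952).

\bibitem{CS} Y. Cheng and K. Staden, Stability of transversal Hamilton cycles and paths, arXiv:2403.09913 (2024).

\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. Syst. Sci. \textbf{47}, 549 (1993).

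\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan, Linearity testing in characteristic two, IEEE Trans. Inf. Theory \textbf{42}, 1781 (1996).

\end{thebibliography}

\end{document}
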